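\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xt}{\mathcal{X}_{\mathrm{true}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tran}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Adaptive Set-Membership Multilateration:\\ The Exact Numbers of Anchors and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many range measurements are needed to localize a target in $\R^n$ as well as an entire pool of anchors would, up to a constant inflation of the error bound. Range errors are unknown but bounded by a common absolute tolerance. Anchors are selected deterministically, in rounds, and the constant must hold for all finite pools, targets and tolerances. With fewer than $n$ rounds, no fixed number of anchors suffices. With $n$ rounds the minimum is exactly $\lfloor 3n/2\rfloor+1$, and with more rounds it is exactly $\lceil 3n/2\rceil$. In three dimensions, five anchors in three rounds are thus necessary and sufficient. The guarantee concerns the true nonconvex feasible set, flip ambiguities included. We also show that $n+1$ rounds bring the inflation factor arbitrarily close to one with a pool-independent number of anchors. Finally, $O(n)$ anchors achieve a factor $O(\sqrt n)$, an order that no polynomial number of anchors improves.
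\end{abstract}

\section{Introduction}
Exact distances from $n+1$ affinely independent anchors determine a point of $\R^n$. With noisy distances the choice of anchors matters, since poor geometry amplifies errors and allows mirror-image solutions \cite{Moore}. Under stochastic errors this choice is usually guided by the Fisher information or by a filter covariance \cite{Bishop,UWB}. Set-membership localization assumes only error bounds, and works with the set $\Xt$ of all positions that agree with the data \cite{CalafioreSIAM}.

Calafiore \cite{Calafiore} recently asked which anchors of a pool should be activated in this setting. He proposes offline E- and D-scores, which bound the size of a polyhedron containing $\Xt$, and tests them under absolute errors on \emph{squared} ranges. That work does not bound what is lost by leaving the other anchors unused. We study this loss under absolute errors on the ranges themselves, the natural model for time-of-flight devices. The interval for a squared range then has a width that grows with the unknown range. The best anchors therefore depend on the position being sought, and measurements must be spent on finding them.

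The closest results on selection are those of Isler and Bajcsy \cite{IslerBajcsy} and Isler and Magdon-Ismail \cite{IslerMagdon}. They show that a bounded number of convex polyhedral measurement sets approximates the intersection of all of them. There the subset is extracted from given sets, whereas our sets are nonconvex and are unknown until measured. Tokekar and Isler \cite{Tokekar} treat bearing sensors whose placement is chosen by the designer. Moran and Nesterova \cite{Moran} study adaptive distance queries with adversarial errors when every point of the space may be queried. They characterize the limiting error as the number of queries grows; see \cite{Filmus} for linear queries. Here the pool is prescribed and arbitrary, and the comparison with the whole pool is made target by target. For linear measurements, such a comparison is provided offline by barycentric and volumetric spanners \cite{Awerbuch,Hazan,Bhaskara}, which we use as a final step.

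The contributions are: 1) the exact set of pairs (number of anchors, number of rounds) that match every pool up to a bounded inflation of the error bound, in every dimension; 2) a proof that $n+1$ rounds achieve any inflation factor above one with a pool-independent number of anchors, while $n$ rounds cannot go below $\sqrt n$; and 3) the optimal order $\sqrt n$ of this factor for budgets ranging from a constant multiple of $n$ to any fixed power of $n$.

\section{Adaptive anchor selection problem}
Let $\A\subset\R^n$, $n\ge1$, be a known, finite and nonempty pool of anchors, and let $x^\star\in\R^n$ be the unknown target. Norms are Euclidean. \emph{Reading} an anchor $a$ returns a number $z_a$ such that
\begin{equation}
\bigl|z_a-\norm{x^\star-a}\bigr|\le\eps,
\label{eq:model}
\end{equation}
where $\eps>0$ is known. Since an error can repeat, we may assume that each anchor is read at most once. A point is \emph{feasible} if it satisfies \eqref{eq:model} for every anchor read, and $\Xt$ is the set of feasible points at the end of the process.

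A \emph{$(k,r)$-strategy} reads at most $k$ anchors in at most $r$ rounds. The anchors of a round are chosen together, as a deterministic function of $\A$, $\eps$ and the readings of earlier rounds. Offline selection is the case $r=1$.

The resolving power of the whole pool is described by
\[
d_\A(x,y)\doteq\max_{a\in\A}\bigl|\norm{x-a}-\norm{y-a}\bigr|.
\]
Indeed, $x$ and $y$ can produce the same readings at all anchors if and only if $d_\A(x,y)\le2\eps$. We say that a strategy has \emph{loss} at most $K$ if, for every target and all admissible errors,
\begin{equation}
d_\A(x,y)\le2K\eps\qquad\text{for all }x,y\in\Xt.
\label{eq:loss}
\end{equation}
This means that any two positions left unresolved by the strategy could also be confused by the whole pool operating with error bound $K\eps$. Moreover, any point of $\Xt$ predicts all ranges, including those never measured, to within $2K\eps$.

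The budget $(k,r)$ is \emph{sufficient in $\R^n$} if there is a finite $K$ such that, for every pool and every $\eps>0$, some $(k,r)$-strategy has loss at most $K$.

\begin{theorem}
\label{thm:main}
The budget $(k,r)$ is sufficient in $\R^n$ if and only if $r\ge n$ and
\[
k\ge
\begin{cases}
\lfloor 3n/2\rfloor+1,& r=n,\\
\lceil 3n/2\rceil,& r>n.
\end{cases}
\]
In these cases $K$ can be taken to depend only on $n$.
\end{theorem}

The minimal budgets are therefore $(2,1)$ on the line, $(4,2)$ and $(3,3)$ in the plane, and $(5,3)$ in space. Each further pair of dimensions costs three anchors and two rounds. Section~\ref{sec:upper} proves sufficiency and Section~\ref{sec:lower} proves necessity.

\section{Selection rules with bounded loss}
\label{sec:upper}
\subsection{Elevated anchors and dimension reduction}
The induction requires a slightly more general problem. An \emph{instance of dimension $m\ge0$} consists of an error bound $E\ge1$ and finitely many anchors, each with a foot $a\in\R^m$ and a height $h_a\ge1$. We name an anchor by its foot, although several anchors may share one. The ranges from $x\in\R^m$ are
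\[
r_a(x)\doteq\bigl(\norm{x-a}^2+h_a^2\bigr)^{1/2},
\]
and $x$ is feasible if $\abs{z_a-r_a(x)}\le E$ for every anchor read. We replace each reading by $\max\{z_a,h_a\}$, which keeps feasible points feasible.

In this section $u\lesssim v$ means $u\le Cv$ for a constant $C$ depending only on $m$ and $E$, and $u\asymp v$ means $u\lesssim v\lesssim u$. For example, $z_a\asymp r_a(x)$ if $a$ has been read and $x$ is feasible. The instance is \emph{solved} when
\begin{equation}
\abs{r_a(x)-r_a(y)}\lesssim1\quad\text{for all anchors }a
\label{eq:solved}
\end{equation}
for all feasible $x,y$. The original problem is covered by scaling to $\eps=1$ and taking $h_a=1$, $E=2$, because a unit height changes each range by at most one. We use three notions.

\emph{Baselines.} If $b$ has been read, we call $(b,c)$ a baseline when $z_b+h_c\lesssim\norm{b-c}$. In that case every feasible $x$ has
\[
r_c(x)\le r_b(x)+\norm{b-c}+h_c\lesssim\norm{b-c}.
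\]
Consider the difference-of-measurements identity \cite{CalafioreSIAM}
\[
\begin{aligned}
2(c-b)\tran x={}&r_b(x)^2-r_c(x)^2\\
&+\norm c^2+h_c^2-\norm b^2-h_b^2 .
\end{aligned}
\]
Once $c$ is read, substituting readings for ranges changes the right side by $O(\norm{b-c})$. A baseline thus confines the feasible points to a known slab of width $O(1)$ normal to $c-b$. Two baselines are \emph{transversal} if the sine of their angle is at least $1/3$. They confine the feasible points to within $O(1)$ of a known affine subspace of codimension two.

\emph{Projection.} Suppose that all feasible points lie within a known distance $\sigma\lesssim1$ of a known affine subspace $L$, with orthogonal projection $\pi$. Give each anchor the foot $\pi a$ and the height $(h_a^2+\norm{a-\pi a}^2)^{1/2}$. Its new range from $\pi x$ is $r_a(\pi x)$, which is within $\sigma$ of $r_a(x)$. Hence $\pi x$ is feasible for this instance on $L$ with error bound $E+\sigma$, and solving the new instance solves the old one.

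\emph{Leading anchors.} An anchor $b$ is leading at $x$ if $r_b(x)\lesssim r_a(x)$ for all anchors $a$. It is \emph{leading} if this holds at every feasible point. If $b$ is leading at $x$, it is leading at $\pi x$ after a projection, since $r_a(\pi x)\asymp r_a(x)$.

A leading anchor reveals all ranges up to constant factors. A weighted barycentric spanner \cite{Awerbuch} then finishes the task.

\begin{proposition}
\label{prop:complete}
Suppose that $b$ has been read. One can read at most $m$ further anchors, in one round, so that \eqref{eq:solved} holds for all feasible $x,y$ such that $b$ is leading at $x$.
\end{proposition}

\begin{proof}
Put $w_a=z_b+\norm{a-b}+h_a$. Then $r_a\lesssim w_a$ at every feasible point. If $b$ is leading at $x$, then also $w_a\lesssim r_a(x)$, because $\norm{a-b}\le r_a(x)+r_b(x)$.

Among the vectors $(a-b)/w_a$ choose a basis of their span with maximum volume, and read the corresponding anchors $c_i$. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. The function
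\begin{equation}
\begin{aligned}
g(a)&\doteq r_a(x)^2-r_a(y)^2\\
&=\norm x^2-\norm y^2-2(x-y)\tran a
\end{aligned}
\label{eq:g}
\end{equation}
is affine in the foot $a$, and $\abs{g(a)}\lesssim w_a$ at every anchor read. Since $w_b\le2z_b\le2w_a$ for all $a$, every anchor satisfies
\[
\abs{g(a)}\le\abs{g(b)}+w_a\sum_i\frac{\abs{g(c_i)-g(b)}}{w_{c_i}}\lesssim w_a\lesssim r_a(x).
\]
Dividing by $r_a(x)+r_a(y)$ gives \eqref{eq:solved}.
\end{proof}

\begin{proposition}
\label{prop:line}
Every instance of dimension one can be solved with two anchors in one round.
\end{proposition}

\begin{proof}
Read an anchor $b$ of least height and an anchor $c$ maximizing $(\abs{a-b}-4E)/h_a$. For feasible $x,y$ let $t=\abs{x-y}$ and $\mu=(x+y)/2$, so that
\begin{equation}
\abs{r_a(x)-r_a(y)}=\frac{2t\abs{a-\mu}}{r_a(x)+r_a(y)}.
\label{eq:line}
\end{equation}
The left side is at most $t$, so we may assume $t>4E$. Put $\tau=4E/t$. For $a\in\{b,c\}$, feasibility gives
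\[
t\abs{a-\mu}\le E\bigl(t+2\abs{a-\mu}+2h_a\bigr),
\]
and hence $\abs{a-\mu}\le2E+\tau h_a$. It follows that $\abs{c-b}\le4E+2\tau h_c$. By the choice of $c$, every anchor has $\abs{a-b}\le4E+2\tau h_a$, and thus $\abs{a-\mu}\le6E+3\tau h_a$. The denominator in \eqref{eq:line} is at least $\max\{t,2h_a\}$, so the quotient is at most $24E$.
\end{proof}

\subsection{Penalized diameters}
The next rule produces either a baseline or an anchor that is nearly closest to the target. Let $U$ be a nonempty set of anchors with \emph{penalties} $H_a\ge h_a$. An \emph{extreme pair} $(b,b')$ of $U$ maximizes
\[
\norm{a-a'}-8(H_a+H_{a'})
\]
over $U\times U$, equal anchors being allowed. Write $\Delta=\norm{b-b'}$. Comparison with $(b,a)$ and $(a,b')$ gives, for all $a\in U$,
\begin{align}
\norm{a-b}+8H_{b'}&\le\Delta+8H_a,\label{eq:e1}\\
\norm{a-b'}+8H_b&\le\Delta+8H_a.\label{eq:e2}
\end{align}
After reading $b$, we say that the pair \emph{passes} if
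\begin{equation}
\Delta\ge\max\{2(H_b+H_{b'}),\,z_b/4\}.
\label{eq:test}
\end{equation}

\begin{proposition}
\label{prop:pair}
An extreme pair that passes is a baseline. If it does not pass, then for all $a\in U$ and all feasible $x$,
\begin{equation}
z_b\le2E+2\norm{x-a}+32H_a.
\label{eq:fail}
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from $h_{b'}\le H_{b'}$. For the second, let $T=\norm{x-b}+8(H_b+H_{b'})$, so that $z_b\le T+E$. Adding \eqref{eq:e1} and \eqref{eq:e2} and using the triangle inequality yields
\[
T\le2\Delta+\norm{x-a}+16H_a.
\]
Failure of \eqref{eq:test} gives $2\Delta\le(T+E)/2$, and \eqref{eq:fail} follows.
\end{proof}

This rule spends two anchors on one coordinate. The following proposition obtains two coordinates from three anchors. It uses the fact that, seen from a member of an extreme pair, the relevant anchors lie essentially on one side.

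\begin{proposition}
\label{prop:three}
Let $m\ge2$. There is an anchor $b$ whose reading either certifies that
\begin{enumerate}
\item[(i)] $b$ is leading,
\end{enumerate}
or determines two anchors $c,c'$. In the latter case, the reading of $c$ certifies one of the following:
\begin{enumerate}
\item[(ii)] $c$ is leading and $(b,c)$ is a baseline;
\item[(iii)] $b,c,c'$ form two transversal baselines.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(b,b')$ be an extreme pair of the whole instance with penalties $h_a$, and read $b$. If the pair does not pass, \eqref{eq:fail} gives (i). If $z_b\le2h_b$, then \eqref{eq:e2} and $\norm{a-b'}\ge\Delta-\norm{a-b}$ give
\[
8h_b\le\norm{a-b}+8h_a\le2h_b+E+9r_a(x)
\]
for all $a$ and all feasible $x$, and (i) holds again.

Assume from now on that the pair passes and $z_b>2h_b$. Put $d=(z_b^2-h_b^2)^{1/2}$, so that $d\asymp z_b$. Every feasible $x$ satisfies
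\[
\bigl|\norm{x-b}-d\bigr|\le\abs{r_b(x)^2-z_b^2}/d\lesssim1.
\]
Define new penalties and a set of candidates by
\[
H_a=h_a+\bigl|\norm{a-b}-d\bigr|,\quad U=\{a:H_a\le d/20\}.
\]
Then $H_a\lesssim r_a(x)$ for all $a$, and consequently
\begin{equation}
d\lesssim r_a(x)\qquad\text{for }a\notin U.
\label{eq:outside}
\end{equation}
If $U$ is empty, (i) holds. Otherwise let $e=(b'-b)/\Delta$. For $a\in U$ we have $0.95d\le\norm{a-b}\le1.05d$, and $(b,a)$ is a baseline. Inequality \eqref{eq:e2}, with the original penalties, gives
\[
\Delta-e\tran(a-b)\le\norm{a-b'}\le\Delta+8h_a.
\]
Thus $e\tran(a-b)\ge-2d/5\ge-\norm{a-b}/2$. In other words, the angle between $a-b$ and $e$ is at most $2\pi/3$.

If this angle is at least $\pi/3$ for some $a\in U$, take $c=b'$ and $c'=a$. The baselines $(b,b')$ and $(b,a)$ give (iii).

Otherwise all these angles are below $\pi/3$. Let $(c,c')$ be an extreme pair of $U$ with penalties $H_a$. Then $(b,c)$ is a baseline and $z_c\lesssim d$. If $(c,c')$ does not pass, \eqref{eq:fail} on $U$ and \eqref{eq:outside} off $U$ show that $c$ is leading, which is (ii).

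If $(c,c')$ passes, it is a baseline, and it remains to check transversality. Put $s=\norm{c-b}$, $s'=\norm{c'-b}$ and $\Delta'=\norm{c-c'}$. Let $\phi<2\pi/3$ be the angle of the triangle $b,c,c'$ at $b$. By \eqref{eq:test}, $\abs{s-s'}\le H_c+H_{c'}\le\Delta'/2$, so
\[
4ss'\sin^2(\phi/2)=\Delta'^2-(s-s')^2\ge\tfrac34\Delta'^2.
\]
Also $\sin\phi\ge\sin(\phi/2)$. By the law of sines, the angle at $c$ has sine
\[
\frac{s'\sin\phi}{\Delta'}\ge\frac{\sqrt3}{4}\sqrt{\frac{s'}{s}}>\frac13,
\]
which proves (iii).
\end{proof}

\begin{corollary}
\label{cor:upper}
All budgets listed in Theorem~\ref{thm:main} are sufficient.
\end{corollary}

\begin{proof}
We solve general instances by induction on $m$. Proposition~\ref{prop:line} gives the budget $(2,1)$ for $m=1$.

For $m=2$ and budget $(4,2)$, first read an extreme pair of the whole instance with penalties $h_a$. If it passes, project onto a line and apply Proposition~\ref{prop:line}. If not, apply Proposition~\ref{prop:complete}.

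For $m=2$ and budget $(3,3)$, follow Proposition~\ref{prop:three} one anchor at a time. In case (i), Proposition~\ref{prop:complete} needs two more anchors. In case (ii), leave $c'$ unread and project onto a line, where Proposition~\ref{prop:complete} needs one more anchor. In case (iii), read $c'$; the feasible set then has diameter $O(1)$.

Let $m\ge3$, and let $(k,r)$ be a listed budget for dimension $m-2$. Note that $k\ge m-1$ and $r\ge1$. Read $b$ as in Proposition~\ref{prop:three}. In case (i), finish with $m$ more anchors. Otherwise read $c$ and $c'$ together. In case (ii), project onto a hyperplane and apply Proposition~\ref{prop:complete}, for a total of $m+2$ anchors in three rounds. In case (iii), project onto a subspace of dimension $m-2$ and use the induction hypothesis. Every case fits the budget $(k+3,r+2)$.

At most $n$ projections occur, so the final constant depends only on $n$.
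\end{proof}

\section{Matching lower bounds}
\label{sec:lower}
Call $(k,r)$ \emph{hard in $\R^n$} if for every $K\ge1$ there are a pool $\A$, a finite set $Y\subset\R^n$ and a rule for answering each round with the following property. Against any $(k,r)$-strategy, two points $x,y\in Y$ with $d_\A(x,y)>2K\eps$ remain feasible. The answers are then admissible readings for the target $x$, so a hard budget is not sufficient. By scaling, the value of $\eps$ is immaterial. Empty rounds are ignored. We repeatedly use
\begin{equation}
0\le\sqrt{u^2+v^2}-u\le v^2/(2u),\qquad u>0.
\label{eq:sag}
\end{equation}

\begin{proposition}
\label{prop:base}
For all $k$ and $r$, the budgets $(k,0)$ and $(1,r)$ are hard in $\R$. The budgets $(k,1)$, $(2,r)$ and $(3,2)$ are hard in $\R^2$.
\end{proposition}

\begin{proof}
Take $\eps=1$ and $L=2K$. On the line let $\A=\{0,L\}$. At most one anchor is read. Call it $c$, choosing $c$ arbitrarily if none is read. Let $x$ be the other anchor and $y=2c-x$. The answer $\abs{x-c}$ leaves both points feasible, and $d_\A(x,y)=2L$.

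In the plane we may assume that the number of anchors allowed is $k\ge2$. Put $M=6L^2$ and $\Lambda=2M^2$. For $\abs j\le k$, column $j$ consists of the anchors $(j\Lambda,0)$ and $(j\Lambda,L)$. Column $0$ also contains $(0,M)$.

Suppose that column $j$ receives at most one reading, and that every reading in a column $i\ne j$ is answered by $\abs{i-j}\Lambda$. The reflection used on the line, applied inside column $j$, gives an anchor $x$ and a point $y$ with $d_\A(x,y)\ge2L$. Their ordinates differ from those of all anchors by at most $2M$, so both are feasible by \eqref{eq:sag}. We say that column $j$ \emph{wins}.

If the first round is the only one, or if $k\le3$ and the first round has at least two anchors, any column untouched by it wins. In the remaining cases the first round is a single anchor $b$, in some column $i$, and we answer $\Lambda$. For the budget $(2,r)$, an adjacent column wins. For $(3,2)$, we see the second round before choosing. An adjacent column again wins, unless $\abs i=3$ and the second round consists of both anchors of the only adjacent column.

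In this last case assume $i=3$, by symmetry, and take
\[
x,y=b+\Lambda(\cos\theta,\pm\sin\theta),\qquad\theta=\arcsin(1/L).
\]
If the ordinate of an anchor differs by $s$ from that of $b$, its squared distances from $x$ and $y$ differ by $4\Lambda\abs s/L$. In column $2$ we have $\abs s\le L$ and both distances are at least $\Lambda$. They therefore differ by at most $2$, and we answer with their average. For the anchor $(0,M)$ we have $\abs s\ge5L^2$ and both distances are at most $5\Lambda$. Hence $d_\A(x,y)\ge2L$. Only finitely many targets have been used.
\end{proof}

The induction step needs a planar set in which any search can be made to waste both three anchors and two rounds. This must hold even when the search starts from an extreme point of the set.

\begin{proposition}
\label{prop:sites}
For all integers $k,S\ge1$ there are a number $d>1$ and a finite set $P\subset\R^2$, with mutual distances greater than $S$, having the following properties.
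\begin{enumerate}
\item[(a)] For every $Q\subset P$ with $\abs Q\le k$, there are $k+1$ points of $P\setminus Q$ whose distances from any given $q\in Q$ differ by at most $1$.
\item[(b)] For all $q_1,q_2\in P$, the set
\[
C(q_1)\doteq\{p\in P:\bigl|\norm{p-q_1}-d\bigr|\le1\}
\]
contains $k+1$ disjoint pairs of distinct points $p,p'$ with $\bigl|\norm{p-q_2}-\norm{p'-q_2}\bigr|\le20$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $d$ be a large integer, $R=d^2$ and $\theta=d^{-1/2}$. Let $G$ be the set of integer points in the $k+1$ discs of radius $R$ centered at $(jR^3,0)$, $j=0,\dots,k$. Mark the points of $G$ independently with probability $1/2$. Let $P$ consist of the marked points that have no other marked point within distance $S$. Each point of $G$ belongs to $P$ with probability at least $\kappa=2^{-(2S+1)^2}$. These events are independent for points at mutual distances greater than $2S$.

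Fix $q_1,q_2\in G$, and let $o$ be the center of the disc of $q_1$. Choose unit vectors $\nu,v$ with $o-q_1=s\nu$ and $q_1-q_2=tv$, where $s,t\ge0$. Let $\Gamma$ be the arc of unit vectors within angle $\pi/2-2\theta$ of $\nu$. For $u\in\Gamma$ we have $u\tran\nu\ge\theta$, so
\[
\norm{q_1+du-o}^2\le s^2+d^2-2s\sqrt d\le(R-1)^2.
\]
The last inequality holds at $s=0$ and $s=R$ for large $d$, and hence on $[0,R]$ by convexity. Thus a nearest integer point to $q_1+du$ belongs to $G$. We distinguish two cases.

Suppose that $v$ or $-v$ is within angle $\pi/2-3\theta$ of $\nu$. Then $\Gamma$ contains an arc of length $2\theta$ centered at that vector. Symmetric directions $u,u'$ in this arc give points $q_1+du$ and $q_1+du'$ equidistant from $q_2$.

Otherwise, the angle between $v$ and $\nu$ is within $3\theta$ of $\pi/2$. Then $\Gamma$ contains an arc of length $\theta$ lying within angle $6\theta$ of $v$. For every $u$ in this arc,
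\[
t+d-18\le t+d\cos6\theta\le\norm{q_1+du-q_2}\le t+d.
\]

In both cases the corresponding arc of radius $d$ has length at least $\sqrt d$. Spacing points along it and rounding, we obtain $J\ge c_0\sqrt d/S$ pairs in $G$, with $c_0>0$ absolute, that satisfy the distance conditions in (b) and whose $2J$ points are more than $2S$ apart. Split the pairs into $k+1$ groups of nearly equal size. The probability that some group has no pair contained in $P$ is at most
\[
(k+1)(1-\kappa^2)^{\lfloor J/(k+1)\rfloor}.
\]
The same bound applies to the event that the vertical diameter of a given disc contains fewer than $k+1$ points of $P$. For fixed $k,S$, the bound decays exponentially in $\sqrt d$, while $\abs G^2$ grows polynomially. For large $d$, some outcome therefore avoids all these events.

This proves (b). For (a), take $k+1$ points of $P$ on the vertical diameter of a disc that misses $Q$, and apply \eqref{eq:sag}.
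\end{proof}

\begin{proposition}
\label{prop:step}
If $(k,r)$ is hard in $\R^n$, then $(k+3,r+2)$ is hard in $\R^{n+2}$.
\end{proposition}

\begin{proof}
Fix $K$, and take the corresponding $\A'$, $Y'$ and answering rule in $\R^n$, with $\eps=21$. Let $D$ be the diameter of $\A'\cup Y'$. Apply Proposition~\ref{prop:sites} with $k+3$ in place of $k$ and with $S\ge D^2$, and put
\[
\A=P\times\A',\qquad Y=P\times Y'.
\]
Call $q$ the \emph{site} of the anchor $(q,a)$. We shall place both targets at one site $p$, and call a reading at any other site a \emph{miss}. By \eqref{eq:sag}, any answer to a miss that is within $20$ of $\norm{p-q}$ is admissible for all of $\{p\}\times Y'$. We choose $p$ so that the first two rounds contain only misses, and so that there are at least three misses if site $p$ is ever read.

If the first round has at least two anchors, use (a) to answer it consistently with $k+4$ untouched sites. Choose $p$ among them to avoid the second round.

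If the first round is a single anchor at site $q_1$, answer $d$. This is consistent with all sites in $C(q_1)$, and $q_1\notin C(q_1)$. If the second round has at least two anchors, choose $p\in C(q_1)$ to avoid it. If it is a single anchor at site $q_2$, take a pair from (b) that avoids $q_2$, and answer consistently with both members. Then pick any anchor of the third round, and let $p$ be a member of the pair different from its site.

If the strategy stops before $p$ is fixed, choose any remaining candidate. Once $p$ is fixed, answer misses by $\norm{p-q}$ and pass the readings at site $p$ to the rule for $\A'$. That rule sees at most $k$ anchors in at most $r$ rounds. It leaves two points $x,y\in Y'$ feasible with $d_{\A'}(x,y)>2K\eps$. Then $(p,x)$ and $(p,y)$ are feasible, and their $d_\A$-distance is at least $d_{\A'}(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
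Sufficiency is Corollary~\ref{cor:upper}. By Propositions~\ref{prop:base} and~\ref{prop:step}, the budgets $(k,n-1)$ and $(\lceil3n/2\rceil-1,r)$ are hard for all $k,r$, and $(3n/2,n)$ is hard for even $n$. Every budget not listed in the theorem is dominated by one of these.
\end{proof}

\begin{remark}[Euclidean error and general position]\rm
When $r<n$ or $k<\lceil3n/2\rceil$, the target $x$ in these constructions is itself an anchor. The whole pool would confine it to a ball of radius $2\eps$, whereas the strategy leaves a set of diameter greater than $2K\eps$. These two lower bounds thus also hold for the Euclidean diameter at an unchanged error bound. Exact degeneracy is not needed for hardness either. Moving the anchors by at most $\eps$ keeps the answers admissible for the bound $2\eps$ and changes $d_\A$ by at most $2\eps$. Theorem~\ref{thm:main} is therefore unchanged for pools in general position.
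\end{remark}

\section{The size of the loss}
The constants in Section~\ref{sec:upper} grow with $n$ and have not been optimized. Additional anchors reduce the loss as follows.

\subsection{Loss close to one}
\begin{theorem}
\label{thm:near}
For every $\eta\in(0,1)$, every pool in $\R^n$ and every $\eps>0$, there is a strategy with loss at most $1+\eta$ that uses $n+1$ rounds and $C_n\eta^{-2n-4}$ anchors, where $C_n$ depends only on $n$. In $n$ rounds, no fixed number of anchors guarantees a loss $K<\sqrt n$ on all pools.
\end{theorem}

\begin{proof}
Take $\eps=1$; implied constants depend only on $n$. Run the $n$-round strategy of Theorem~\ref{thm:main} and choose a feasible point $x_0$. Put $w_a=\norm{x_0-a}+1$ and $s_a=1/w_a$. For feasible $y$, the function
\[
g_y(a)=\norm{y-a}^2-\norm{x_0-a}^2
\]
is affine, and \eqref{eq:loss} gives $\abs{g_y(a)}\lesssim w_a$ on $\A$. Expand the vectors $(1,a)/w_a$ in a maximum-volume basis chosen among them. This gives $g_y(a)/w_a=\varphi_a\tran\gamma_y$, where $\varphi_a\in[-1,1]^{n+1}$ does not depend on $y$ and $\norm{\gamma_y}\lesssim1$. Hence
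\[
\delta_y(a)\doteq\norm{y-a}-\norm{x_0-a}=\Psi(s_a,\varphi_a\tran\gamma_y),
\]
where
\[
\begin{aligned}
\Psi(s,\tau)&=\frac{\sqrt{(1-s)^2+s\tau}-(1-s)}{s}\\
&=\frac{\tau}{\sqrt{(1-s)^2+s\tau}+1-s}.
\end{aligned}
\]
For bounded $\tau$ and nonnegative radicand, the first expression is H\"older continuous with exponent $1/2$ on $1/2\le s\le1$. The second has the same property on $0<s\le1/2$.

Partition $[0,1]\times[-1,1]^{n+1}$ into $O(\eta^{-2n-4})$ cells of diameter at most $c_n\eta^2$, none crossing $s=1/2$. In the last round, read one anchor from each cell that contains some $(s_a,\varphi_a)$. For small $c_n$, each anchor $a$ has a representative $b$ with $\abs{\delta_y(a)-\delta_y(b)}\le\eta$ for all feasible $y$. If $x,y$ remain feasible, then $\abs{\delta_x(b)-\delta_y(b)}\le2$. Thus $d_\A(x,y)\le2+2\eta$.

For the lower bound fix $k$ and $\beta\in(0,1)$, and let
\[
\A=\prod_{i=1}^n\{0,\Lambda_i,\dots,k\Lambda_i\}.
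\]
In round $i$, fix the coordinate $x_i$ of a grid point $x$ so that it differs from the $i$th coordinate of every anchor in that round. Put $y=x+2(1-\beta)\mathbf 1$. For an anchor $a$ of round $i$, the first index $j$ with $a_j\ne x_j$ is at most $i$, so it is already known. Answer $\abs{x_j+1-\beta-a_j}$.

Choose $\Lambda_n,\dots,\Lambda_1$ successively large enough. By \eqref{eq:sag}, $\norm{x-a}$ and $\norm{y-a}$ are then within $\beta$ of $\abs{x_j-a_j}$ and $\abs{y_j-a_j}$, respectively. Both points remain feasible. Since $x\in\A$, we have $d_\A(x,y)=2(1-\beta)\sqrt n$, and $\beta$ is arbitrary.
\end{proof}

\subsection{Optimal dependence on the dimension}
\begin{theorem}
\label{thm:sqrt}
There is an absolute constant $C$ such that, for every pool in $\R^n$ and every $\eps>0$, some adaptive strategy reads at most $130n$ anchors and has loss at most $C\sqrt n$. Conversely, for each integer $j\ge1$ there is $c_j>0$ such that, for all large $n$, some pool forces loss at least $c_j\sqrt n$ on every strategy that reads at most $n^j$ anchors.
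\end{theorem}

\begin{proof}
Use the instance with $\eps=1$, $h_a=1$ and $E=2$. In this proof implied constants are absolute. The baseline computation does not involve the dimension, so an extreme pair that passes yields a slab of width at most an absolute constant $W\ge1$. Put $\sigma=2W\sqrt n$.

Let $\Pi$ be the intersection of the slabs found so far, initially $\R^n$. Read an extreme pair of the pool with penalties
\[
H_a=\operatorname{dist}(a,\Pi)+\sigma.
\]
If it passes, add its slab and repeat. Otherwise stop.

We bound the number of passes by the standard determinant potential argument; see, e.g., \cite{Abbasi}. Let $v_t=(b-b')/\Delta$ be the normal found at the $t$th pass, and put $M_t=I+\sum_{i\le t}v_iv_i\tran$. Let $p,p'$ be the projections of $b,b'$ onto $\Pi$ just before that pass, and let $u=(p-p')/\Delta$. By \eqref{eq:test},
\[
\norm{u-v_t}\le\tfrac12,\qquad
\abs{v_i\tran u}\le\frac{W}{4\sigma}=\frac1{8\sqrt n}\quad(i<t).
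\]
For $t\le64n$ this gives $u\tran M_{t-1}u\le13/4$ and $v_t\tran u\ge1/2$. By Cauchy--Schwarz, $v_t\tran M_{t-1}^{-1}v_t\ge1/13$. Since $\operatorname{tr}M_t=n+t$,
\[
(14/13)^t\le\det M_t\le(1+t/n)^n.
\]
This is false at $t=64n$, because $(14/13)^{64}>65$. The procedure therefore stops after at most $128n$ readings.

Let $b$ be the first anchor of the last pair, and put $w_a=z_b+\norm{a-b}+\sigma$. Feasible points lie in $\Pi$, so \eqref{eq:fail} gives
\[
r_a(x)\lesssim w_a\lesssim r_a(x)+\sqrt n
\]
for all $a$ and all feasible $x$. We finish with a volumetric spanner \cite{Hazan,Bhaskara}. Work in the span of the vectors $\varphi_a=(a-b)/w_a$. Choose $2n$ of them, with repetitions allowed, to maximize the determinant of $V=\sum_i\varphi_{c_i}\varphi_{c_i}\tran$, and read the anchors $c_i$.

If any $\varphi_a$ is added, one of the $2n+1$ vectors has leverage below $1/2$, since the leverages sum to at most $n$. Removing it at most halves the determinant. Maximality thus gives $1+\varphi_a\tran V^{-1}\varphi_a\le2$. Consequently $\ell(\varphi_a)^2\le\sum_i\ell(\varphi_{c_i})^2$ for every linear function $\ell$. Applying this to the linear part of \eqref{eq:g}, as in Proposition~\ref{prop:complete}, gives
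\[
\abs{g(a)}\lesssim\sqrt n\,w_a\lesssim\sqrt n\,r_a(x)+n.
\]
With $D=\abs{r_a(x)-r_a(y)}$ we have $D\max\{D,r_a(x)\}\le\abs{g(a)}$, and so $D\lesssim\sqrt n$.

For the converse we use the polynomial construction of \cite{DeVore}. Take a prime $q\in[\sqrt n/2,\sqrt n]$. Consider the graphs of the polynomials of degree at most $2j$ over $\mathbb F_q$. For large $n$, their normalized indicators are $q^{2j+1}\ge n^j+2$ unit vectors in $\R^{q^2}\subseteq\R^n$, with pairwise inner products in $[0,\mu]$, where $\mu=2j/q<1$. Scale them by $1/(\sqrt2\mu)$ to form the pool. All pairwise distances lie in $[1/\mu-1,1/\mu]$. With $\eps=1$, answer every reading by $1/\mu$. Two unread anchors remain feasible, so the loss is at least $(1/\mu-1)/2\ge c_j\sqrt n$.
\end{proof}

\section{Design perspective and the role of the error model}
After the readings are taken, the usual bounded-error models all reduce to intervals on squared ranges \cite{CalafioreSIAM,Calafiore}. Before the readings are taken, they lead to three different selection problems.

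With absolute errors on \emph{squared} ranges, offline selection suffices. If the pool affinely spans $\R^n$, the $n+1$ anchors with the largest D-score form a simplex of maximum volume. All anchors have barycentric coordinates in $[-1,1]$ with respect to it. The affine function \eqref{eq:g} is thus bounded on the pool by $n+1$ times its largest modulus at the vertices.

With absolute errors on \emph{ranges}, Theorem~\ref{thm:main} shows that a bounded number of anchors still suffices, but only with at least $n$ rounds. In particular, for $n\ge2$ no offline score with a fixed number of anchors has bounded loss on all pools. Determinant maximization remains useful in the last round, with weights learned in the earlier ones.

With \emph{relative} errors, no bounded number of anchors suffices, even on a line and with unlimited rounds. Take the anchors $\sum_{i=1}^{k+1}\beta_i\theta^i$, $\beta_i\in\{0,1\}$, with $\theta$ small compared with the relative tolerance. At the $i$th reading, set the $i$th digit of the target opposite to that of the anchor. Answer $\theta^j$, where $j\le i$ is the first digit in which they differ. After $k$ readings two anchors are still possible targets, although a reading at either one would separate them under any relative tolerance below one.

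All these statements concern guarantees that are uniform over pools. The hard pools of Section~\ref{sec:lower} contain widely separated length scales, and a particular well-spread pool may be served adequately by fewer anchors or rounds. The rules of Section~\ref{sec:upper} need neither a prior position estimate nor an assumption on the geometry.

\section{Conclusions}
Under a common absolute bound on range errors, we determined every budget of anchors and rounds with which deterministic selection matches an arbitrary pool up to a bounded inflation of the error bound. The least number of anchors is $\lceil3n/2\rceil$ and the least number of rounds is $n$. The two minima can be attained together exactly when $n$ is odd.

The best loss constants for the minimal budgets remain unknown, notably for five anchors in three dimensions. It is also open whether $n$ rounds and a pool-independent number of anchors achieve every loss above $\sqrt n$. Exact budgets for unequal error bounds and for pseudoranges are further natural questions.

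\end{document}
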